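# Half-Spaces Suffice: A Short Proof of Weak Consistency for GAHMN

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generative Adversarial High-dimensional Mediation Network (GAHMN) fits a partially linear generator through an $\ell_1$-penalized min-max problem. Its main theorem asserts, without naming a mode of convergence, that the generated distribution tends to the true one. We give a short proof of convergence uniformly over half-spaces, and hence of weak convergence in fixed dimension. We assume a scalar outcome with a conditional density and a bounded nonlinear part, Gaussian or uniform noise, the original network growth conditions, and at least $d+3$ units in each hidden generator layer, where $d$ is the number of covariates. Four of the seven original assumptions are not needed. We also examine the stronger reading in total variation. With Gaussian noise, no ReLU generator satisfies the original density-ratio assumption. With uniform noise, all seven assumptions can hold while approximate minimizers fail to converge in total variation. We do not settle total variation convergence for exact minimizers in general.

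## Introduction

Mediation analysis splits the effect of a treatment into a direct part and a part carried by mediators. For problems with many mediators, Zhang et al. (2026) proposed GAHMN, which models the mediators and the outcome by two conditional generative adversarial networks (GANs; Goodfellow et al. 2014). Its theoretical support is their Theorem 1: under seven assumptions, the joint law of the conditioning variables and the generated outcome converges to the law of the data.

Existing consistency proofs for such samplers compare the trained discriminator with an optimal one (Biau et al. 2020; Zhou et al. 2023). They must approximate a density ratio that depends on the fitted generator, and control an empirical process indexed by two composed networks. Other work shows that simple discriminators already determine weak convergence (Liu, Bousquet, and Chaudhuri 2017; Zhang et al. 2018), and connects GANs with half-space depth (Gao et al. 2019; Zhu, Jiao, and Tse 2020). Closest to our method, Kunkel and Trabs (2024) bound the GAN loss for Lipschitz discriminators between multiples of the Wasserstein distance and its square.

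We use an analogous pair of bounds for classes of sets. The loss dominates the squared discrepancy over half-spaces, and is dominated by the discrepancy over level sets of the discriminators. Together with an elementary approximation lemma, this reduces the theorem to a minimum-distance argument in the style of Yatracos (1985). The statistical input is two standard facts about Vapnik–Chervonenkis (VC) classes.

The original statement leaves some conventions open, and we fix them in (C1)–(C3) below: a conditional density, regular noise, and a minimal generator width. It also leaves the mode of convergence open. We prove convergence uniformly over half-spaces. A lemma preceding the original theorem suggests that total variation may have been intended. We do not prove that stronger form. We show that its hypotheses cannot be met with Gaussian noise, and that it is false for approximate minimizers with uniform noise.

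## Benchmark Proofs and Limitations

### Notations and Benchmark Proofs

Let $V\in\mathbb R^p$ and $X\in\mathbb R^d$ be the conditioning variables. As in the original theorem, the outcome $Y$ is scalar. The noise $Z\in\mathbb R^m$ is independent of $(V,X)$. The triples $(V_i,X_i,Y_i)$, $i\le n$, are i.i.d. copies of $(V,X,Y)$, and the triples $(V_i,X_i,Z_i)$ are i.i.d. copies of $(V,X,Z)$.

A generator $G=(\beta,g)\in\mathcal G$ and a discriminator $D\in\mathcal D$ have the form

$$G(v,x,z)=\beta^\top v+g(x,z),\qquad D=\sigma(f(v,x,y)),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

Here $g$ and $f$ range over fully connected ReLU networks of prescribed architectures, with free real weights. The output of either network may be truncated to $[-B,B]$, with $B>0$ as in (A1) below, or left untruncated.

Write $P=P_{V,X,Y}$, and let $P_G$ be the law of $(V,X,G(V,X,Z))$. Their empirical versions are $P_n$ and $P_{G,n}$. Define

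$$J(\mu,\nu)=\sup_{D\in\mathcal D}\Big\{\int\log(2D)\,d\mu+\int\log(2-2D)\,d\nu\Big\}.$$

Up to the constant $\log4$, the GAHMN criterion is $J(P_n,P_{G,n})+\lambda\|\beta\|_1$. Its infimum need not be attained, so we consider any measurable $\hat G=(\hat\beta,\hat g)\in\mathcal G$ with

$$J(P_n,P_{\hat G,n})+\lambda\|\hat\beta\|_1\le\inf_{G\in\mathcal G}\big\{J(P_n,P_{G,n})+\lambda\|\beta\|_1\big\}+\epsilon_n. \tag{1}$$

Exact minimizers correspond to $\epsilon_n=0$. In the original notation, $P_{\hat G}=P_{V,X,\hat Y}$.

Zhang et al. (2026) prepare their theorem with two lemmas on the Jensen–Shannon divergence. Their proof is in an appendix that was not available to us, and we use neither lemma. Our benchmark is Theorem 4.1 of Zhou et al. (2023), which has closely parallel assumptions and concerns total variation under the Kullback–Leibler loss. Its proof combines Pinsker's inequality with bounds on discriminator approximation error, statistical error and generator approximation error.

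### Limitations

**A moving target for the discriminator:** The optimal discriminator depends on $\hat G$ and changes with $n$. Approximating each fixed function does not control this sequence.

**Composed networks:** The statistical error involves every composition of a discriminator with a generator, and requires control of the size of the loss.

**Bounded density ratios:** This assumption is restrictive for ReLU generators, as Proposition 1 shows.

## Methodology

For a class of sets $\mathcal C$, put $\|\mu-\nu\|_{\mathcal C}=\sup_{A\in\mathcal C}|\mu(A)-\nu(A)|$. Taking all Borel sets gives the total variation distance $D_{TV}$. We work with two smaller classes in $\mathbb R^{p+d+1}$:

$$\mathcal H=\{\text{open half-spaces}\},\qquad \mathcal A=\big\{\{D>t\}:D\in\mathcal D,\ 0<t<1\big\}.$$

### The Discriminator Block

Two ReLU units form a steep ramp across any hyperplane. A generator with small loss must therefore match the data on all half-spaces. Conversely, the inequality $\log u\le u-1$ bounds the loss by a discrepancy over $\mathcal A$, even when the logits are unbounded. We apply the first observation to $\hat G$ and the second to one deterministic competitor. Thus we never need a uniform bound over compositions of the two networks.

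### The Generator Block

The competitor must be close to $P$ in total variation, because discriminators can be arbitrarily steep. Approximating the true generator as a function does not ensure this (Geshkovski and Ruiz-Balet 2026). We approximate a smooth conditional quantile function together with its derivative in the noise.

This step is an elementary case of the convergence of image measures (Davydov 1995; Aleksandrova, Bogachev, and Pilipenko 1999), and we prove it directly. The ridge-function construction is classical (Pinkus 1999), as is the device of carrying inputs and a running sum through a narrow network (Hanin 2019).

### Uniform Convergence

We use the following published facts, in which $C$ is universal.

- **(F1)** If $\mathcal C$ has VC dimension at most $k\ge1$ and $\mu_n$ is the empirical law of $n\ge2$ independent draws from $\mu$, then $\mathbb E\|\mu_n-\mu\|_{\mathcal C}\le C\sqrt{k\log n/n}$ (Devroye and Lugosi 2001, Chapters 3–4).
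- **(F2)** Consider a ReLU architecture with $N\ge3$ units in $L$ layers, skip connections allowed, and $S_\ell$ parameters in its first $\ell$ layers. The sets $\{f>0\}$ that it defines have VC dimension at most $C(S_1+\dots+S_L)\log N$ (Bartlett et al. 2019, main upper bound).

For our classes, the suprema in (F1) can be restricted to rational parameters and are therefore measurable.

## Theoretical View

We keep the original numbering and use three of the assumptions.

- **(A1)**: $Y=\beta^{*\top}V+g^*(X,Z')$, where $Z'$ is a copy of $Z$ independent of $(V,X)$, $\|\beta^*\|_1<\infty$, and $g^*$ is continuous with $|g^*|\le B$.
- **(A3)**: The generator network has $H$ hidden layers, maximal width $W$ and $S$ parameters, with $HW\to\infty$ and $SH\log S\log n/n\to0$.
- **(A4)**: The corresponding discriminator quantities $\tilde H,\tilde W,\tilde S$ satisfy the same two limits.

The other four are not needed. Assumption (A2) keeps the density ratio $P/(P+P_{\hat G})$ away from $0$ and $1$. Assumptions (A5)–(A7) require sub-Gaussian outcomes, a restricted eigenvalue condition and sparsity.

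The original text speaks of densities, outsourced noise and a sufficiently flexible network. We make these terms precise as follows.

- **(C1)**: Given $(V,X)$, the outcome has a Lebesgue density. The conditioning variables may be discrete.
- **(C2)**: The first coordinate of $Z$ has a density $\varphi$ that is positive and continuous on an open interval $I$ and zero elsewhere. Gaussian and uniform noise qualify.
- **(C3)**: Every hidden layer of the generator has at least $d+3$ units.

Some width condition is needed for flexibility: at any depth, a network of width one is a monotone function of a single linear form.

The dimension $p$ may grow with $n$, provided that $\|\beta^*\|_1$ stays bounded and that $g^*$ and the law of $(X,Z)$ stay fixed. Since $p+d+2\le\tilde S$, (A4) forces $p=o(n)$. Put

$$c_B=\min(B,2),\qquad r_n^2=\frac{(SH\log S+\tilde S\tilde H\log\tilde S)\log n}{n},\qquad a_n=\inf_g D_{TV}(P,P_{(\beta^*,g)}).$$

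**Lemma 1.** If $\tilde H\tilde W\ge2$, then all probability measures $\mu,\nu$ on $\mathbb R^{p+d+1}$ satisfy

$$\frac{c_B}2\,\|\mu-\nu\|_{\mathcal H}^2\le J(\mu,\nu)\le2\,\|\mu-\nu\|_{\mathcal A}.$$

**Lemma 2.** Under (A1), (A3) and (C1)–(C3), $a_n\to0$.

**Theorem 1.** Assume (A1), (A3), (A4) and (C1)–(C3). Let $\hat G$ satisfy (1) with $\mathbb E\epsilon_n\to0$ and $0\le\lambda\to0$, which includes $\lambda=O(\sqrt{\log p}/n)$. Then, for large $n$ and a constant $C$ depending only on $B$,

$$\mathbb E\|P_{\hat G}-P\|_{\mathcal H}\le C\big(a_n+r_n+\lambda\|\beta^*\|_1+\mathbb E\epsilon_n\big)^{1/2}+Cr_n\longrightarrow0 .$$

In particular, if $p$ and $P$ are fixed, then $P_{V,X,\hat Y}\to P_{V,X,Y}$ weakly, in probability.

The next result identifies what total variation convergence additionally requires. It also shows that weak convergence suffices to recover the linear coefficients.

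**Corollary 1.** In Theorem 1, let $p$ and $P$ be fixed.

1. $\mathbb E D_{TV}(P_{\hat G},P)\to0$ if and only if $\inf_{Q\in\mathcal K}D_{TV}(P_{\hat G},Q)\to0$ in probability for some $D_{TV}$-compact set of laws $\mathcal K$.
2. If the generator network is truncated, $\mathbb E\|V\|^2<\infty$, and $\Sigma=\mathbb E\operatorname{Cov}(V\mid X)$ is positive definite, then $\hat\beta\to\beta^*$ in probability.

GAHMN is implemented with Gaussian noise. In that case it is essential to dispense with (A2).

**Proposition 1.** Under (A1) and (C1), if $Z$ is standard Gaussian, then no $G\in\mathcal G$ has $P_G\ll P$. Hence (A2) cannot hold, and a theorem assuming it is vacuous in every mode of convergence.

Appendix A proves the lemmas and Theorem 1. Appendix B proves the two supplementary results.

## Synthetic Example

With uniform noise, (A2) can hold, but it does not give total variation convergence. Arora et al. (2017) observed that discriminators of limited capacity can be fooled. In our example, the two networks have equal depth and width.

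**Proposition 2.** There is a fixed model with uniform noise, and a sequence of generators $G_n$, such that (A1)–(A7) and (C1)–(C3) hold, $G_n$ satisfies (1) with $\mathbb E\epsilon_n=O(n^{-1/3}\log n)$ for every $\lambda\ge0$, and $\liminf_n D_{TV}(P_{G_n},P)\ge1/4$.

**Settings.** Let $(V,X)$ be standard Gaussian, with $p$ fixed and $d=1$. Let $Z$ be uniform on $(0,1)^2$, and take $\beta^*=0$, $g^*(x,z)=z_1$ and $B=1$. Then $Y$ is uniform and independent of $(V,X)$, and (A5)–(A7) hold trivially. Give both networks one hidden layer of width $4k$, where $k=\lfloor n^{1/3}\rfloor\ge2$. Thus $r_n=O(n^{-1/3}\log n)$.

Let $s$ be the continuous staircase on $[0,1]$ with plateaus at heights $0,1/k,\dots,(k-1)/k$. The plateaus have equal lengths and are joined by linear ramps of equal lengths, totalling $1/k$. Let $\psi$ be the quantile function of the density that alternates between $3/2$ and $1/2$ on $2k$ equal subintervals of $[0,1]$. Define

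$$G_n(v,x,z)=s(z_1)+\psi(z_2)/k .$$

This uses at most $4k$ units and takes values in $[0,1]$.

**Verification.** Condition on whether $Z_1$ falls on a plateau or on a ramp. The generated outcome then has density

$$\pi=(1-1/k)\,\pi_1+\pi_2/k,$$

where $\pi_1$ alternates between $3/2$ and $1/2$ on $2k^2$ equal subintervals, and $\pi_2\le k/(k-1)\le2$ is supported in $[0,1]$. Hence $1/4\le\pi\le2$ on $[0,1]$, which gives (A2). Also $D_{TV}(P_{G_n},P)\ge1/4-1/k$.

For fixed $(v,x)$, a set $\{y:D(v,x,y)>t\}$ is a union of at most $4k+1$ intervals. The integral of $\pi_1-1$ over any subinterval of $[0,1]$ is at most $1/(4k^2)$ in absolute value. Therefore

$$\|P_{G_n}-P\|_{\mathcal A}\le\frac{4k+1}{4k^2}+\frac1k\le\frac3k .$$

The criterion is nonnegative and $G_n$ has $\beta=0$, so (1) holds with $\epsilon_n=J(P_n,P_{G_n,n})$. Lemma 1, (F1) and (F2) give $\mathbb E\epsilon_n\le6/k+Cr_n$. ∎

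Consequently, no argument that tolerates optimization error of order $r_n$ can derive total variation convergence from (A1)–(A7).

## Conclusion

Under (C1)–(C3), three of the seven GAHMN assumptions imply convergence uniformly over half-spaces. The proof needs no optimal discriminator, density-ratio bound or restricted eigenvalue argument. Total variation convergence requires the compactness in Corollary 1, which approximate minimizers can lack. We leave open whether exact minimizers always have it.

## Appendix A: Proof of the Main Theorem

### A.1 Proof of Lemma 1

Since $\log u\le u-1$, the expression defining $J$ is at most

$$2\int D\,d(\mu-\nu)=2\int_0^1(\mu-\nu)\{D>t\}\,dt\le2\|\mu-\nu\|_{\mathcal A}.$$

For the lower bound, let $A=\{\ell>0\}$ with $\ell$ affine. Put $\delta=\mu(A)-\nu(A)$ and $\tau=c_B\delta$. The ramps

$$\rho_k=(k\ell)_+-(k\ell-1)_+=1-\big(1-(k\ell)_+\big)_+$$

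increase to $\mathbf 1_A$. They need two units, either side by side or in successive layers, and a nonnegative value passes unchanged through further layers. So $f_k=\tau(2\rho_k-1)$ is an admissible logit, with $|f_k|\le|\tau|\le B$.

Now $1-\sigma(u)=\sigma(-u)$ and $\log(2\sigma(u))=u/2-\log\cosh(u/2)\ge u/2-u^2/8$. Hence

$$J(\mu,\nu)\ge\frac12\int f_k\,d(\mu-\nu)-\frac{\tau^2}4\longrightarrow\tau\delta-\frac{\tau^2}4\ge\frac{c_B}2\delta^2 .\qquad∎$$

### A.2 Proof of Lemma 2

By (A1) and (C1), $g^*(X,Z)$ has a conditional density $q^*(u\mid x)$ on $[-B,B]$. Subtracting $\beta^{*\top}V$ from the outcome, it suffices to approximate this conditional law in total variation, averaged over $X$. Fix $\eta>0$.

*Step 1: a smooth quantile function.* Approximate $q^*$ within $\eta$ in $L^1(P_X\otimes du)$ on $\mathbb R^d\times[-B,B]$ by a smooth, strictly positive function. Normalizing in $u$ at most doubles the error. This gives a smooth positive conditional density $q$ on $[-B,B]$ whose average total variation distance from $q^*$ is at most $\eta$.

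Let $\Phi$ be the distribution function of $\varphi$. Define $h:\mathbb R^d\times I\to(-B,B)$ by $\int_{-B}^{h(x,t)}q(u\mid x)\,du=\Phi(t)$. By the implicit function theorem, $h$ is $C^1$ and

$$q(h\mid x)\,\partial_th=\varphi(t)>0. \tag{2}$$

*Step 2: a shallow network.* Choose a compact box $K=K_1\times K_2\subset\mathbb R^d\times I$ with $\int_{K_1}\int_{K_2}\varphi\,dt\,dP_X>1-\eta$. Polynomials approximate $h$ in $C^1(K)$, and every polynomial is a finite sum of univariate polynomials of linear forms. Replace these univariate polynomials by piecewise linear interpolants on fine grids.

We obtain ReLU networks $h_j$ with one hidden layer such that $h_j\to h$ and $\partial_th_j\to\partial_th$ uniformly on $K$, taking right derivatives at breakpoints. For large $j$, we have $|h_j|<B$ and $\partial_th_j>0$ on $K$.

*Step 3: overlap of the laws.* Let $g$ be any network with $g(x,z)=h_j(x,z_1)$ whenever $(x,z_1)\in K$. Put

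$$w_j(x,t)=\min\{\varphi(t),\ q(h_j\mid x)\,\partial_th_j\}.$$

For $x\in K_1$, push the measure $w_j(x,t)\,dt$ on $K_2$ forward by the increasing map $h_j(x,\cdot)$. The image is dominated by the law of $g(x,Z)$. By change of variables, it is also dominated by $q(u\mid x)\,du$. The average total variation distance between these two laws is therefore at most

$$1-\int_{K_1}\int_{K_2}w_j\,dt\,dP_X .$$

By (2), $w_j\to\varphi$ uniformly on $K$. Fix $j$ so large that this bound is below $\eta$.

*Step 4: the prescribed architecture.* In each hidden layer, use $d+1$ units to copy $(x,z_1)$ and one unit to hold the sum of the terms of $h_j$ computed earlier. Add constants to keep these units positive on $K$, and subtract them in the next layer. The remaining units compute new terms, and the output unit completes the sum.

By (C3) and (A3), the number of remaining units is at least $\max(H,W-d-2)\to\infty$. So a network $g$ as in Step 3 is available for all large $n$, and truncation does not alter it on $K$. Hence $\limsup a_n\le2\eta$. ∎

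### A.3 Proof of Theorem 1

The preimage of a half-space under $(v,x,z)\mapsto(v,x,G(v,x,z))$ belongs to the class $\mathcal E$ of sets

$$\{a^\top v+b^\top x+c\,g(x,z)+e>0\}.$$

These sets are defined by a network with at most $H+2$ layers, counting one for truncation. It has $O(S)$ units and $O(S)$ parameters, apart from $p$ parameters in the last layer. By (F2), $\mathcal E$ has VC dimension $O((SH+p)\log S)$, and $p\log S\le S\log S+\tilde S\log\tilde S$ because $p\le\tilde S$.

Each nontrivial set in $\mathcal A$ is a strict superlevel set of an untruncated logit, so $\mathcal A$ has VC dimension $O(\tilde S\tilde H\log\tilde S)$. The class $\mathcal H$ has VC dimension $p+d+2\le\tilde S$. Thus (F1) bounds the expected empirical error over each of $\mathcal E$, $\mathcal A$ and $\mathcal H$ by $Cr_n$.

Choose a deterministic $\bar G=(\beta^*,g)$ with $D_{TV}(P,P_{\bar G})\le a_n+r_n$. Lemma 1 and (1) give

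$$\frac{c_B}2\|P_n-P_{\hat G,n}\|_{\mathcal H}^2\le J(P_n,P_{\hat G,n})\le2\|P_n-P_{\bar G,n}\|_{\mathcal A}+\lambda\|\beta^*\|_1+\epsilon_n .$$

The triangle inequality through $P$ and $P_{\bar G}$ gives $\mathbb E\|P_n-P_{\bar G,n}\|_{\mathcal A}\le a_n+Cr_n$. Finally,

$$\|P-P_{\hat G}\|_{\mathcal H}\le\|P-P_n\|_{\mathcal H}+\|P_n-P_{\hat G,n}\|_{\mathcal H}+\|P_{\hat G,n}-P_{\hat G}\|_{\mathcal H}.$$

The last term is at most the empirical error of the sample $(V_i,X_i,Z_i)$ over $\mathcal E$. Taking expectations and applying Jensen's inequality proves the bound. It tends to zero by Lemma 2, (A3) and (A4).

If $p$ and $P$ are fixed, every subsequence has a further subsequence along which $\|P_{\hat G}-P\|_{\mathcal H}\to0$ almost surely. Along it, every linear combination of the coordinates converges in distribution. The Cramér–Wold theorem gives weak convergence. ∎

## Appendix B: Proofs of the Supplementary Results

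### B.1 Proof of Corollary 1

*Part 1.* For necessity, take $\mathcal K=\{P\}$. For sufficiency, fix $\eta>0$. The map $Q\mapsto\|Q-P\|_{\mathcal H}$ is $D_{TV}$-continuous and vanishes only at $P$. It therefore exceeds $2\gamma$, for some $\gamma\in(0,\eta)$, on the compact set $\{Q\in\mathcal K:D_{TV}(Q,P)\ge\eta\}$.

With probability tending to one, $\|P_{\hat G}-P\|_{\mathcal H}<\gamma$ and $D_{TV}(P_{\hat G},Q)<\gamma$ for some $Q\in\mathcal K$. Then $\|Q-P\|_{\mathcal H}<2\gamma$, so $D_{TV}(Q,P)<\eta$ and $D_{TV}(P_{\hat G},P)<2\eta$. Since $D_{TV}\le1$, convergence in mean follows.

*Part 2.* Passing to almost surely convergent subsequences, it suffices to treat deterministic $G_n=(\beta_n,g_n)$ with $|g_n|\le B$ and $P_{G_n}\to P$ weakly. Put $\Delta_n=\beta_n-\beta^*$, $U_n=g_n(X,Z)$ and $U=g^*(X,Z)$. Then $(V,X,\Delta_n^\top V+U_n)$ converges in law to $(V,X,U)$.

In particular, $\Delta_n^\top V$ is tight. If $\Delta_n$ were unbounded, some unit vector $e$ would satisfy $e^\top V=0$ almost surely, contradicting $\Sigma\succ0$. For any limit point $\Delta$, along a subsequence,

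$$\mathbb E[\xi(V,X)\,U_n]\to\mathbb E[\xi(V,X)\,(U-\Delta^\top V)].$$

This holds first for bounded continuous $\xi$. It extends to integrable $\xi$ because $U_n$, and hence its limit, is bounded by $B$. Following Robinson (1988), take $\xi=V-\mathbb E[V\mid X]$. The left side is zero and the right side is $-\Sigma\Delta$, so $\Delta=0$. ∎

### B.2 Proof of Proposition 1

Suppose $P_G\ll P$. By (A1) and (C1), for almost every $(v,x)$ the variable $G(v,x,Z)$ is bounded and has no atoms. Fix such a point. Since $Z$ has full support, the continuous function $g(x,\cdot)$ is bounded on $\mathbb R^m$.

This function is affine on each of finitely many full-dimensional polyhedra that cover $\mathbb R^m$. Any polyhedron on which it is nonconstant lies between two parallel hyperplanes. Finitely many such slabs cannot cover $\mathbb R^m$, as a comparison of volumes in a large ball shows. So $g(x,\cdot)$ is constant on a set with nonempty interior. This produces an atom, a contradiction. ∎
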